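\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\hth}{\widehat{\theta}}

\title{The mean residual life test beyond exponentiality:\\ an exact and asymptotically lossless reduction to uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean residual life process of an exponential sample converges to a Brownian bridge although a parameter is estimated. We show that this is an instance of a general reduction. Consider a steep $d$-parameter exponential family whose sufficient statistic has a density for samples of size $d$ and a bounded density for large samples. The normal, gamma, beta and inverse Gaussian families are examples. A conditional transformation going back to \citet{OS82} maps the ordered sample, without randomisation, to $n-d$ points which are exactly uniform order statistics under the hypothesis. We prove that asymptotically it loses no information on lack of fit, locally or globally. Under contiguous alternatives with a score, the points are close in total variation to an ordered iid.\ sample, whose score is the image of the efficient score under an explicit unitary operator. Under each fixed alternative with a density and an integrable sufficient statistic, their empirical law has a limit, and its Kullback--Leibler divergence from the uniform law equals the divergence of the alternative from the family. Classical tests of uniformity thus become tests of the family. They keep their exact critical values and, at corresponding alternatives, their local power and exact Bahadur efficiency.
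\end{abstract}

\section{Introduction}\label{sec:intro}
We start from the tests of exponentiality based on the mean residual life function due to \citet{BH00,BH08}, in the form given by \citet{E22}, and we carry their most useful property over to general exponential families. With $Y_j=X_j/\overline X_n$, these tests are built on
\begin{equation}\label{eq:mrl}
\frac1n\sum_{j=1}^n(Y_j-y-1)\mathbf 1\{Y_j>y\},\quad y>0.
\end{equation}
Under the hypothesis, $\sqrt n$ times \eqref{eq:mrl} converges to a time-changed Brownian bridge, as if no parameter had been estimated. For this reason the eigenvalues of the limiting covariance operator are explicit, and \citet{E22} uses them to obtain approximate Bahadur efficiencies. For most other tests of composite hypotheses the limit depends on the family, and often on the unknown parameter. The eigenvalues then have to be approximated case by case, see \citet{EJM24}, and exact efficiencies are rarely available.

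To fix the setting, let $\mu$ be a probability measure with a positive Lebesgue density on an interval $I=(x_-,x_+)$, which may be unbounded. Let $t:I\to\R^d$ be measurable and bounded on compact subintervals. Put
\[
P_\theta(\mathrm{d}x)=\exp\big(\theta^\top t(x)-\psi(\theta)\big)\mu(\mathrm{d}x),\qquad \psi(\theta)=\log\int_I e^{\theta^\top t}\dd\mu,
\]
and let $\Theta$ be the interior of $\{\psi<\infty\}$. The following conditions are assumed throughout.
\begin{enumerate}
\item[(A1)] We have $0\in\Theta$, and the family is steep: the means $\int t\dd P_\theta$, $\theta\in\Theta$, fill the interior of the convex support of $t$. Steepness holds whenever $\{\psi<\infty\}$ is open, see \citet{BN78}, Chapters 8 and 9.
\item[(A2)] For a sample from $\mu$, the sum $t(X_1)+\dots+t(X_d)$ has a Lebesgue density.
\item[(A3)] For each $\theta\in\Theta$ there is an $\ell$ such that, for a sample from $P_\theta$, the sum $t(X_1)+\dots+t(X_\ell)$ has a bounded density.
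\end{enumerate}
Appendix \ref{app} verifies them for the standard families. A consequence of (A2) is that
\begin{equation}\label{eq:hyp}
\mu(t\in H)=0\quad\text{for every affine hyperplane } H\subset\R^d.
\end{equation}
Given independent and identically distributed (iid.) copies $X_1,\dots,X_n$ of an $I$-valued random variable $X$, where $n>d$, the problem is to test
\[
H_0:\ \PP^X\in\mathcal P=\{P_\theta:\theta\in\Theta\}.
\]

There are two traditional ways of reducing $H_0$ to a simple hypothesis. The martingale and unitary transformations of \citet{K81,K93,K16} act on the empirical process and preserve local information, but they are distribution free only in the limit. Exact transformations act on the data. That of \citet{D61} uses extra random numbers, and that of \citet{OQ73} depends on how the observations are labelled. \citet{OS82} avoid both drawbacks by applying the transformation of \citet{R52} to the order statistics given the sufficient statistic. They work out the exponential case, where the total time on test transformation of \citet{SCS69} is available, and they study power by simulation. To the best of our knowledge, it is not known for general families what this method does to an alternative, or even whether it gives consistent tests. We answer this question.

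To describe the transformation, write $X_{(1)}<\dots<X_{(n)}$ for the order statistics, $F_n$ for the empirical distribution function, and
\[
N(y)=\sum_{i=1}^n\mathbf 1\{X_i>y\},\qquad m_n(y)=\frac1{N(y)}\sum_{i=1}^n t(X_i)\mathbf 1\{X_i>y\}.
\]
The tail mean $m_n$ takes over the role of the mean residual life. For $j\ge d$, let $g_j(x,\cdot)$ be a density of the measure
\[
B\mapsto\mu^{\otimes j}\big(X_1,\dots,X_j>x,\ t(X_1)+\dots+t(X_j)\in B\big),
\]
chosen to be jointly measurable. For $j>d$ put
\[
\rho_j(x,m)=\frac{g_{j-1}(x,jm-t(x))}{g_j(x,jm)},
\]
with the value $0$ if the ratio is undefined. For $x\le X_{(n-d)}$ and $k=1,\dots,n-d$ define
\begin{equation}\label{eq:U}
\Lambda_n(x)=\int_{x_-}^x\frac{N(y)}{N(y)-d}\,\rho_{N(y)}\big(y,m_n(y)\big)\,\mu(\mathrm{d}y),\qquad F_n^*=1-e^{-\Lambda_n},\qquad U_k=F_n^*(X_{(k)}).
\end{equation}
Thus the hazard rate of $F_n^*$ at $y$ is estimated, within the model, from the observations that exceed $y$. We write $U=(U_1,\dots,U_{n-d})$, and $G_n$ for the empirical distribution function of these points.

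Under $H_0$, the vector $U$ is an ordered uniform sample. Our two main results concern alternatives.
\begin{enumerate}
\item[(i)] Under contiguous alternatives with score $h$, the law of $U$ is close in total variation to that of an ordered iid.\ sample with score $\mathcal Rh$. The operator $\mathcal R$ annihilates the scores of the model and maps their orthogonal complement unitarily onto the space of all scores at the uniform law (Theorems \ref{thm:unitary} and \ref{thm:local}).
\item[(ii)] If the law $F$ of $X$ has a density and $\E|t(X)|<\infty$, then $G_n$ converges almost surely to an explicit limit $G_F$, and
\begin{equation}\label{eq:main}
\KL\big(G_F,\mathrm U(0,1)\big)=\min_{\theta\in\Theta}\KL(F,P_\theta),
\end{equation}
where $\KL$ denotes the Kullback--Leibler divergence (Theorem \ref{thm:fixed}).
\end{enumerate}
The two sides of \eqref{eq:main} are the best possible exponential rates of decay of $p$-values in the simple and in the composite problem.

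\begin{remark}\label{rem:intro}
\begin{enumerate}
\item Replacing $\mu$ by $P_\theta$ multiplies $g_j(x,s)$ by $\exp(\theta^\top s-j\psi(\theta))$ and leaves $\rho_j\dd\mu$ unchanged. Hence \eqref{eq:U} involves no parameter. On $\{N(y)=j\}$ the vector $jm_n(y)$ has a density, so by Fubini's theorem the choice of the versions $g_j$ is almost surely irrelevant whenever $X$ has a density.
\item For the exponential family take $\mu=\mathrm{Exp}(1)$ and $t(x)=x$. Then $g_j(x,s)=e^{-s}(s-jx)^{j-1}/(j-1)!$ for $s>jx$, so $\Lambda_n'(y)=1/(m_n(y)-y)$ is the reciprocal of the empirical mean residual life. It follows that $F_n^*(x)=\sum_i\min(X_i,x)/\sum_iX_i$. Thus $F_n-F_n^*$, evaluated at $y\overline X_n$, is precisely \eqref{eq:mrl}.
\item Since $t$ need not be continuous, the results are not confined to the real line. Consider a family satisfying (A1)--(A3) on a standard Borel space. By (A2), $\mu$ has no atoms. Map the sets $\{k-1\le|t|<k\}$, $k\ge1$, onto consecutive subintervals of $(0,1)$ by measure isomorphisms. Then $t$ becomes locally bounded, while scores and divergences are unaffected. In particular, the multivariate normal family is covered. The transformation then depends on the ordering chosen, and we claim no affine invariance.
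\end{enumerate}
\end{remark}

Section \ref{sec:null} treats the null distribution. Section \ref{sec:tails} contains the main tool, a limit theorem for $\rho_j$ which remains valid when the likelihood equations for a tail have no solution. Contiguous and fixed alternatives are the subject of Sections \ref{sec:local} and \ref{sec:fixed}, and exact Bahadur efficiencies follow in Section \ref{sec:bahadur}. Some open problems are collected in Section \ref{sec:conc}.

\section{Exact distribution under the null hypothesis}\label{sec:null}
The following theorem is the principle of \citet{OS82}, combined with R\'enyi's representation of exponential order statistics. We include the short proof for the form \eqref{eq:U}. Put $S_k=\sum_{i\ge k}t(X_{(i)})$, $S=S_1$ and $X_{(0)}=x_-$.

\begin{theorem}\label{thm:null}
Under $H_0$, the vector $U$ is distributed as the order statistics of $n-d$ iid.\ $\mathrm U(0,1)$ variables, and it is independent of $S$. Almost surely, $(U,S)$ determines $X_{(1)},\dots,X_{(n-d)}$.
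\end{theorem}

\begin{proof}
By Remark \ref{rem:intro} we may assume $X\sim\mu$. Splitting off the smallest observation shows that we may use the versions
\[
g_j(x,s)=j\int_x^{x_+}g_{j-1}(y,s-t(y))\,\mu(\mathrm{d}y),\quad j>d.
\]
Let $k\le n-d$ and $j=n-k+1$. Given $X_{(1)},\dots,X_{(k-1)}$, the pair $(X_{(k)},S_k)$ has a density with respect to $\mu(\mathrm{d}y)\dd s$ which is proportional to $g_{j-1}(y,s-t(y))\mathbf 1\{y>X_{(k-1)}\}$. With $\mathcal F_{k-1}=\sigma(S,X_{(1)},\dots,X_{(k-1)})$ we obtain
\[
\PP(X_{(k)}>y\mid\mathcal F_{k-1})=\frac{g_j(y,S_k)}{g_j(X_{(k-1)},S_k)},\quad y\ge X_{(k-1)}.
\]
This function is absolutely continuous, with hazard rate $j\rho_j(y,S_k/j)$ relative to $\mu$. Therefore
\begin{equation}\label{eq:E}
E_k=\log\frac{g_j(X_{(k-1)},S_k)}{g_j(X_{(k)},S_k)}=(n-d-k+1)\big(\Lambda_n(X_{(k)})-\Lambda_n(X_{(k-1)})\big)
\end{equation}
is standard exponential, independent of $\mathcal F_{k-1}$ and $\mathcal F_k$-measurable. So $E_1,\dots,E_{n-d}$ are iid.\ and independent of $S$. By R\'enyi's representation, the $\Lambda_n(X_{(k)})$ are the order statistics of $n-d$ standard exponential variables. Finally, $X_{(k)}$ is almost surely the quantile of order $1-e^{-E_k}$ of its conditional law, which gives the last claim by induction.
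\end{proof}

For the univariate families in Appendix \ref{app}, the sum of $t$ over $d$ points determines these points, so $(U,S)$ recovers the whole ordered sample.

Every test of uniformity may now be applied to $U$ with its usual critical values. The analogue of the statistic $T_{n,a}$ of \citet{E22} is
\[
W_{n,a}=(n-d)\int_0^1\big(G_n(u)-u\big)^2(1-u)^{a-1}\dd u,\quad a>0.
\]
For every family and every parameter, its limiting null distribution is that of $T_{n,a}$. The eigenvalues and cumulants given in \citet{E22} therefore apply without change.

\begin{example}\label{ex:normal}
For the normal family, let $\overline x_k$ and $\sigma_k$ be the mean and the standard deviation of $X_{(k)},\dots,X_{(n)}$. Let $H_j$ be the distribution function of the studentised distance between the mean and the minimum of a normal sample of size $j$, see \citet{G50}. This distance is independent of the sufficient statistic, so \eqref{eq:E} gives
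\[
1-U_k=\prod_{i=1}^k\left[\frac{H_{n-i+1}\big((\overline x_i-X_{(i)})/\sigma_i\big)}{H_{n-i+1}\big((\overline x_i-X_{(i-1)})/\sigma_i\big)}\right]^{1/(n-i-1)},\quad k=1,\dots,n-2.
\]
\end{example}

\section{Fitting the family to a tail}\label{sec:tails}
In this section we show that $\rho_j$ converges to the hazard rate of a maximum likelihood fit. For $x_-\le x<y\le x_+$ put
\[
\psi_{x,y}(\theta)=\log\int_x^ye^{\theta^\top t}\dd\mu,\qquad J(x,y,m)=\sup_{\theta\in\R^d}\big\{\theta^\top m-\psi_{x,y}(\theta)\big\}.
\]
If $\psi_{x,y}(\theta)<\infty$, let $Q_{x,y,\theta}$ be the law of $t(X)$ when $X$ has the $\mu$-density $\exp(\theta^\top t-\psi_{x,y}(\theta))$ on $(x,y)$. Let $D$ be the set of all $(x,y,m)$ such that
\[
\mu\big(\{z\in(x,y):v^\top(t(z)-m)>0\}\big)>0\quad\text{for every unit vector }v.
\]
By \eqref{eq:hyp}, we have $(x,y,m)\in D$ whenever $m$ is the mean of $t$ under an absolutely continuous law on $(x,y)$. We regard $[x_-,x_+]$ as a compact interval of the extended line, and we omit the argument $y$ if $y=x_+$. The letters $c,C$ denote positive constants which may change from line to line.

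\begin{lemma}\label{lem:fit}
The set $D$ is open in $[x_-,x_+]^2\times\R^d$. On $D$, the supremum defining $J$ is attained at a unique point $\hth=\hth(x,y,m)$, and $\hth$, $J$ and $\psi_{x,y}(\hth)$ are continuous.
\end{lemma}

\begin{proof}
Let $(x,y,m)\in D$. By compactness of the unit sphere, there are $\varepsilon>0$ and a compact interval $I_0\subset(x,y)$ such that $\mu(I_0\cap\{v^\top(t-m)>2\varepsilon\})\ge\varepsilon$ for all unit vectors $v$. Hence all $(x',y',m')$ near $(x,y,m)$ lie in $D$ and satisfy
\[
\theta^\top m'-\psi_{x',y'}(\theta)\le-\varepsilon|\theta|-\log\varepsilon,\quad\theta\in\R^d.
\]
The left-hand side is nonnegative at $\theta=0$. It is jointly upper semicontinuous by Fatou's lemma, and by \eqref{eq:hyp} it is strictly concave in $\theta$ where it is finite. So the maximiser exists, is unique and is locally bounded.

Now let $(x_k,y_k,m_k)\to(x,y,m)$ and $\theta^*=\hth(x,y,m)$. As $t$ is locally bounded, dominated convergence gives $\psi_{x_k,y_k}(\theta^*)\to\psi_{x,y}(\theta^*)$. Thus $\liminf J(x_k,y_k,m_k)\ge J(x,y,m)$. By upper semicontinuity, every limit point of the maximisers equals $\theta^*$, and the maxima converge. Finally, $\psi_{x,y}(\hth)=\hth^\top m-J$.
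\end{proof}

If $Q_{x,y,\theta}$ has mean $m$, then $\hth(x,y,m)=\theta$ by Jensen's inequality. Conversely, $Q_{x,y,\hth}$ has mean $m$ if $\hth\in\Theta$ or $x,y\in I$, since $\psi_{x,y}$ is then finite near $\hth$. By (A1) we have $\hth(x_-,m)\in\Theta$. For a proper tail, however, the maximiser may lie on the boundary of $\{\psi_x<\infty\}$ and fail to reproduce the mean. This happens already for the normal family, see Example \ref{ex:boundary}.

The next lemma is a uniform version of the classical local limit theorem.

\begin{lemma}\label{lem:llt}
Let $\mathcal C$ be a compact set of triples $(x,y,\theta)$ with $x<y$, such that either $\theta\in\Theta$ on all of $\mathcal C$, or $x,y\in I$ on all of $\mathcal C$. Let $m$ be the mean of $Q=Q_{x,y,\theta}$. There is a $j_0$ such that for $j\ge j_0$ the convolution power $Q^{*j}$ has a continuous density $q_j\le C$. Uniformly on $\mathcal C$, for $j>j_0$ and $u\in\R^d$,
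\[
q_j(jm)\ge cj^{-d/2}\qquad\text{and}\qquad\left|\frac{q_{j-1}(jm-u)}{q_j(jm)}-1\right|\le\frac{C(1+|u|^2)}j .
\]
\end{lemma}

\begin{proof}
In the first case, the parameters lie in the convex hull of finitely many $\theta_i\in\Theta$, so that
\begin{equation}\label{eq:vertex}
e^{\theta^\top s}\le\sum_ie^{\theta_i^\top s},\quad s\in\R^d.
\end{equation}
In the second case $t$ is bounded on the union of the intervals. In both cases (A3) yields an $\ell$ for which $q_\ell$ is uniformly bounded. Moreover, the third absolute moments of $Q$ are bounded, and $Q$ depends continuously on the triple in total variation. Its covariance matrix $\Sigma$ is continuous too, and positive definite by \eqref{eq:hyp}.

Let $\phi$ be the characteristic function of $Q$ centred at $m$. Plancherel's theorem gives $\int|\phi|^{2\ell}\le C$. There is a $\delta>0$ such that $|\phi(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le\delta$. The number $\sup_{|\xi|\ge\delta}|\phi(\xi)|$ is less than one because $Q^{*\ell}$ has a density. It is continuous on $\mathcal C$, and hence bounded away from one. Thus $\int_{|\xi|\ge\delta}|\phi|^j$ is exponentially small in $j$, uniformly on $\mathcal C$. Fourier inversion gives the continuity and boundedness of $q_j$, and $j^{d/2}q_j(jm)\to\det(2\pi\Sigma)^{-1/2}$ uniformly. It also gives
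\[
q_{j-1}(jm-u)-q_j(jm)=(2\pi)^{-d}\int\operatorname{Re}\Big\{\phi^{j-1}(\xi)\big(e^{i\xi^\top(u-m)}-\phi(\xi)\big)\Big\}\dd\xi .
\]
We have $|1-\phi|\le C|\xi|^2$ and $|\operatorname{Im}\phi^{j-1}|\le j|\phi|^{j-2}|\operatorname{Im}\phi|\le Cj|\xi|^3|\phi|^{j-2}$. For $|\xi|\le\delta$, the integrand is therefore bounded in modulus by
\[
C(1+|u|^2)\big(|\xi|^2+j|\xi|^4\big)e^{-c(j-2)|\xi|^2}.
\]
The integral of this bound is at most $C(1+|u|^2)j^{-d/2-1}$.
\end{proof}

For $(x,m)\in D$ with $x\in I$, the hazard rate at $x$ of the fitted law, relative to $\mu$, is
\[
\rho(x,m)=\exp\big(\hth^\top t(x)-\psi_x(\hth)\big),\qquad\hth=\hth(x,m).
\]
By (A3), $g_j(x,\cdot)$ has a bounded continuous version for all large $j$, and from now on we use this version.

\begin{lemma}\label{lem:ratio}
Let $\mathcal C$ be a compact set of pairs $(x,m)\in D$.
\begin{enumerate}
\item[(a)] If $\hth\in\Theta$ on $\mathcal C$, then $|\rho_j(x,m)/\rho(x,m)-1|\le C(1+|t(x)|^2)/j$ for all large $j$ and all $(x,m)\in\mathcal C$ with $x\in I$.
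\item[(b)] If $x\in I$ on $\mathcal C$, then $\rho_j/\rho\to1$ uniformly on $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$th convolution power of $Q_{x,x_+,\hth}$ has the density $q_j(s)=\exp(\hth^\top s-j\psi_x(\hth))g_j(x,s)$. Hence
\[
\frac{\rho_j(x,m)}{\rho(x,m)}=\frac{q_{j-1}(jm-t(x))}{q_j(jm)},
\]
and (a) follows from Lemma \ref{lem:llt}.

In (b), the point $jm$ need not be the mean of $q_j$. We follow the strategy of the ratio limit theorems for random walks, see \citet{CE51} and \citet{S67}. It suffices to consider a sequence $(x_j,m_j)\to(x,m)$ in $\mathcal C$. Put $\theta_j=\hth(x_j,m_j)$, $Q=Q_{x_j,x_+,\theta_j}$, $s=jm_j$ and $u=t(x_j)$. Then $u$ is bounded, and $\theta_j$ and $\psi_{x_j}(\theta_j)$ converge by Lemma \ref{lem:fit}. Both $q_j$ and $q_{j-1}$ refer to this $Q$.

\emph{Step 1: the denominator is not exponentially small.} Let $y\in I$ be so large that $(x,y,m)\in D$. Restrict all $j$ observations to $(x_j,y)$ and apply Lemma \ref{lem:llt} with the parameter $\hth(x_j,y,m_j)$. This gives
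\[
g_j(x_j,s)\ge cj^{-d/2}\exp\big(-jJ(x_j,y,m_j)\big).
\]
So $\liminf j^{-1}\log q_j(s)\ge J(x,m)-J(x,y,m)$. Letting $y\to x_+$ and using Lemma \ref{lem:fit}, we get $q_j(s)\ge e^{-o(j)}$.

\emph{Step 2: a decomposition.} Fix $y\in(x,x_+)$ with $e^{J(x,m)}\mu((y,x_+))<1$. Write $Q=pQ'+(1-p)Q''$, where $Q'=Q_{x_j,y,\theta_j}$ and $Q''=Q_{y,x_+,\theta_j}$. The weight $p$ converges to a number in $(0,1)$, and the supports of the laws $Q'$ are uniformly bounded. Let $m'$ be the mean of $Q'$ and $\kappa_k$ the density of $(Q')^{*k}$. Let $j_0$ be given by Lemma \ref{lem:llt} for these laws, and put $b_{j,k}=\binom jkp^k(1-p)^{j-k}$. Then
\begin{align*}
q_j(s)&=\sum_{k=j_0+1}^{j}b_{j,k}\int\kappa_k(s-v)\,(Q'')^{*(j-k)}(\mathrm{d}v)+r_j,\\
q_{j-1}(s-u)&=\sum_{k=j_0+1}^{j}b_{j-1,k-1}\int\kappa_{k-1}(s-v-u)\,(Q'')^{*(j-k)}(\mathrm{d}v)+r_j',
\end{align*}
where $r_j$ and $r_j'$ collect the terms with $k\le j_0$. As functions of $s$ they are continuous, being differences of continuous functions, so bounds valid almost everywhere hold everywhere. In these terms at least $j-j_0$ observations exceed $y$. Undo the exponential tilt, and apply (A3) for $\theta=0$ to $\ell$ of these observations. We obtain
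\[
0\le r_j,r_j'\le Cj^{j_0}e^{jJ(x_j,m_j)}\mu((y,x_+))^{j-j_0-\ell},
\]
which is exponentially small by the choice of $y$.

\emph{Step 3: comparison of the sums.} Let $\delta>0$ be small and put $w=s-v$. Call $(k,v)$ typical if $|k/j-p|\le\delta$ and $|w/k-m'|\le\delta$. Pairs violating the first condition contribute an exponentially small amount to both sums, since the $\kappa_k$ are uniformly bounded. The same holds for pairs violating only the second. Indeed, $\kappa_{j_0}$ is bounded and has bounded support, so
\[
\kappa_k(w)\le C\,(Q')^{*(k-j_0)}\big(\{z:|z-w|\le C\}\big),
\]
and Hoeffding's inequality applies. The term $\kappa_{k-1}(w-u)$ is bounded in the same way.

For a typical pair put $\theta'=\hth(x_j,y,w/k)$. Tilting to $\theta'$ and using Lemma \ref{lem:llt} gives
\[
\frac{b_{j-1,k-1}\,\kappa_{k-1}(w-u)}{b_{j,k}\,\kappa_k(w)}=\frac k{jp}\exp\Big((\theta'-\theta_j)^\top u-\psi_{x_j,y}(\theta')+\psi_{x_j,y}(\theta_j)\Big)\big(1+O(1/j)\big).
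\]
Since $\theta_j=\hth(x_j,y,m')$, Lemma \ref{lem:fit} shows that this ratio is within any given $\varepsilon>0$ of one, uniformly over typical pairs, if $\delta$ is small and $j$ is large. Altogether,
\[
|q_{j-1}(s-u)-q_j(s)|\le\varepsilon q_j(s)+e^{-c(\varepsilon)j}
\]
for large $j$, with $c(\varepsilon)>0$. Step 1 completes the proof.
\end{proof}

\section{Limiting distribution under contiguous alternatives}\label{sec:local}
In this section we fix a member of $\mathcal P$, which by Remark \ref{rem:intro} we may take to be $\mu$. Let $F$ be its distribution function and $\Fb=1-F$. Denote by $L_0^2(\mu)$ and $L_0^2(0,1)$ the spaces of centred square integrable functions. Let $\mathbb H\subset L_0^2(\mu)$ be the orthogonal complement of the components of $t-\E t(X)$.

Put $\tau=(1,t^\top)^\top$. For $h\in L_0^2(\mu)$ define
\[
\Gamma(y)=\int_y^{x_+}\tau\tau^\top\dd\mu,\qquad B_h(y)=\Gamma(y)^{-1}\int_y^{x_+}\tau h\dd\mu,\qquad e_h(y)=h(y)-\tau(y)^\top B_h(y).
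\]
So $e_h(y)$ is the residual at $y$ of the regression of $h$ on $(1,t)$ over the tail $(y,x_+)$. Let
\[
(\mathcal Rh)(F(x))=e_h(x)-\int_{x_-}^x\frac{e_h}{\Fb}\dd\mu,\quad x\in I.
\]
The map $h\mapsto e_h$ underlies the martingale transformation of \citet{K81}, and $e_h\mapsto\mathcal Rh$ is the passage from hazard scores to density scores of \citet{EJ90}. Both are known to be isometries on the appropriate spaces. The new statement in the next theorem is \eqref{eq:lin}, which identifies \eqref{eq:U} as an exact finite-sample version of Khmaladze's transformation.

\begin{theorem}\label{thm:unitary}
The operator $\mathcal R$ vanishes on the components of $t-\E t(X)$ and maps $\mathbb H$ unitarily onto $L_0^2(0,1)$. If $X\sim\mu$, then for every $h\in\mathbb H$
\begin{equation}\label{eq:lin}
\frac1{\sqrt n}\sum_{k=1}^{n-d}(\mathcal Rh)(U_k)=\frac1{\sqrt n}\sum_{i=1}^nh(X_i)+o_\PP(1).
\end{equation}
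\end{theorem}

\begin{proof}
Let $m(y)$ and $\Sigma(y)$ be the mean and the covariance matrix of $t(X)$ given $X>y$, so that $\hth(y,m(y))=0$. Fix $x\in I$. The components of $\tau\mathbf 1_{(y,x_+)}$, $y\in I$, form a Donsker class. Hence, uniformly in $y\le x$, we have $N(y)/n-\Fb(y)=O_\PP(n^{-1/2})$ and
\[
m_n(y)-m(y)=\frac1{n\Fb(y)}\sum_{i=1}^n(t(X_i)-m(y))\mathbf 1\{X_i>y\}+O_\PP(1/n)=O_\PP(n^{-1/2}).
\]
Near $\theta=0$, the derivatives of $\psi_y$ up to order three are bounded and its Hessian is positive definite, uniformly in $y\le x$. Since $\hth(y,\cdot)$ inverts $\nabla\psi_y$,
\[
\hth(y,m_n(y))=\Sigma(y)^{-1}(m_n(y)-m(y))+O_\PP(1/n).
\]
Choose $\varepsilon>0$ such that $e^{\varepsilon|t|}$ is $\mu$-integrable. By Lemma \ref{lem:ratio}(a) and a Taylor expansion, the integrand in \eqref{eq:U} equals
\[
\frac{1+(t(y)-m(y))^\top\Sigma(y)^{-1}(m_n(y)-m(y))}{\Fb(y)}+e^{\varepsilon|t(y)|}O_\PP(1/n),
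\]
uniformly in $y\le x$. Integrating and expanding $e^{-\Lambda_n(x)}$, we find
\[
F_n(x)-F_n^*(x)=\frac1n\sum_{i=1}^n\chi_x(X_i)+O_\PP(1/n),
\]
where
\begin{equation}\label{eq:chi}
\chi_x(z)=\mathbf 1\{z\le x\}-F(x)-\Fb(x)\int_{x_-}^{\min(x,z)}\frac{(t(y)-m(y))^\top\Sigma(y)^{-1}(t(z)-m(y))}{\Fb(y)^2}\,\mu(\mathrm{d}y).
\end{equation}
This function is centred and bounded by $C(1+|t(z)|)$, so $\chi_x\in L_0^2(\mu)$.

With probability tending to one, $\Lambda_n$ is strictly increasing near $x$, and then $G_n(F_n^*(x))=nF_n(x)/(n-d)$. By Theorem \ref{thm:null}, the process $\sqrt n(G_n(u)-u)$ converges to a Brownian bridge and is asymptotically equicontinuous. Since $F_n^*(x)\to F(x)$ in probability,
\begin{equation}\label{eq:point}
\sqrt n\big(G_n(F(x))-F(x)\big)=\frac1{\sqrt n}\sum_{i=1}^n\chi_x(X_i)+o_\PP(1).
\end{equation}
Comparing the limiting covariances of both sides, we see that $\mathbf 1_{(0,F(x)]}-F(x)\mapsto\chi_x$ preserves scalar products. This map therefore extends to a linear isometry $\mathcal V:L_0^2(0,1)\to L_0^2(\mu)$. For every $w\in L_0^2(0,1)$ we then have
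\begin{equation}\label{eq:V}
\frac1{\sqrt n}\sum_{k=1}^{n-d}w(U_k)=\frac1{\sqrt n}\sum_{i=1}^n(\mathcal Vw)(X_i)+o_\PP(1).
\end{equation}
For step functions this is \eqref{eq:point}. The general case follows by approximation, because both normalised sums have second moment at most $\|w\|^2$.

It remains to identify $\mathcal V$. For $h\in L_0^2(\mu)$ put $\gamma(y)=\E[h(X)\mid X>y]$ and $\zeta(y)=\operatorname{Cov}(t(X),h(X)\mid X>y)$. Then $e_h=h-\gamma-(t-m)^\top\Sigma^{-1}\zeta$. Moreover, $\gamma(x_-)=0$ and $\mathrm{d}\gamma=-(h-\gamma)\dd\mu/\Fb$. Fubini's theorem yields
\[
\int h\chi_x\dd\mu=-\Fb(x)\gamma(x)-\Fb(x)\int_{x_-}^x\frac{(t-m)^\top\Sigma^{-1}\zeta}{\Fb}\dd\mu=\Fb(x)\int_{x_-}^x\frac{e_h}{\Fb}\dd\mu.
\]
The left-hand side is $\int_0^{F(x)}(\mathcal V^*h)(u)\dd u$. Differentiation gives $\mathcal V^*=\mathcal R$, and the display shows that $\mathcal Rh=0$ if and only if $e_h=0$ almost everywhere. Since $\mathrm{d}B_h=-\Gamma^{-1}\tau e_h\dd\mu$, the latter forces $B_h$ to be constant and $h$ to be an affine function of $t$. The converse is clear. So the range of $\mathcal V$, which is closed, equals $(\ker\mathcal R)^\perp=\mathbb H$, and $\mathcal R$ inverts $\mathcal V$ on $\mathbb H$. Now take $w=\mathcal Rh$ in \eqref{eq:V}.
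\end{proof}

\begin{remark}
The proof needs no estimate near $x_+$, where $\Gamma$ degenerates, because Theorem \ref{thm:null} controls that region. For the exponential family, \eqref{eq:chi} becomes $\chi_x(z)=(z-x-1)\mathbf 1\{z>x\}-(z-1)e^{-x}$. This is the summand of the auxiliary process in Section 2 of \citet{E22}.
\end{remark}

\begin{theorem}\label{thm:local}
Let $X_1,\dots,X_n$ be iid.\ with $\mu$-density $p_n$, where $\sqrt n(\sqrt{p_n}-1)\to h/2$ in $L^2(\mu)$. Let $\widetilde p_n$ be any probability densities on $(0,1)$ with $\sqrt n(\sqrt{\widetilde p_n}-1)\to\mathcal Rh/2$ in $L^2(0,1)$. Then the total variation distance between the law of $U$ and the law of the order statistics of $n-d$ iid.\ variables with density $\widetilde p_n$ tends to zero.
\end{theorem}

\begin{proof}
The score $h$ is centred, so $h=h_0+b^\top(t-\int t\dd\mu)$ with $h_0\in\mathbb H$ and $b\in\R^d$. We work under $\mu^{\otimes n}$ and consider
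\[
L_n=\prod_{i=1}^np_n(X_i),\qquad L_n'=\prod_{k=1}^{n-d}\widetilde p_n(U_k),\qquad L_n''=\exp\big(b^\top S/\sqrt n-n\psi(b/\sqrt n)\big).
\]
By local asymptotic normality, see \citet{V98}, Lemma 25.14,
\[
\log L_n=\frac1{\sqrt n}\sum_{i=1}^nh(X_i)-\frac12\|h\|^2+o_\PP(1).
\]
The analogous expansions hold for $L_n''$ and, by Theorem \ref{thm:null}, for $L_n'$. Theorem \ref{thm:unitary} gives $\mathcal Rh=\mathcal Rh_0$ and $\|\mathcal Rh\|=\|h_0\|$, and together with \eqref{eq:lin} it yields $L_n-L_n'L_n''=o_\PP(1)$.

As $U$ and $S$ are independent, $L_n'L_n''$ has mean one, like $L_n$. Both sequences converge in distribution to a variable with mean one, so they are uniformly integrable. Hence $\E|L_n-L_n'L_n''|\to0$. Under the measure with density $L_n'L_n''$, the vector $U$ has density $L_n'$ relative to its null law. This is the law of the order statistics in the statement.
\end{proof}

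Consequently, any sequence of tests of uniformity, applied to $U$, has the same asymptotic power against $h$ as it has against $\mathcal Rh$ in the simple problem. The quantity $\|\mathcal Rh\|^2=\|h_0\|^2$ is the efficient information in the direction $h$ when $\theta$ is unknown.

\section{Limit under fixed alternatives and consistency}\label{sec:fixed}
From now on $F$ is an absolutely continuous distribution function on $I$ with $\int|t|\dd F<\infty$. Put $f=\mathrm{d}F/\mathrm{d}\mu$, $\Fb=1-F$ and $x_F=\sup\{x\in I:F(x)<1\}$. For $x<x_F$ define
\[
m_F(x)=\E[t(X)\mid X>x],\qquad\theta_F(x)=\hth(x,m_F(x)),\qquad\rho_F(x)=\rho(x,m_F(x)),
\]
and
\[
\Lambda_F(x)=\int_{x_-}^x\rho_F\dd\mu,\qquad F^*=1-e^{-\Lambda_F}.
\]
By Lemma \ref{lem:fit}, $\theta_F$ is continuous on $[x_-,x_F)$. Since $\theta_F(x_-)\in\Theta$, there is an $x_0\in(x_-,x_F)$ such that $\theta_F\in\Theta$ on $[x_-,x_0]$. In view of \eqref{eq:vertex}, $\Lambda_F$ is finite, so $F^*$ is continuous and strictly increasing on $(x_-,x_F)$. Let $G_F$ be the distribution function of $F^*(X)$. For the exponential family, $F^*(x)=\int_0^x\Fb(y)\dd y/\E X$ is the equilibrium distribution of renewal theory.

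\begin{theorem}\label{thm:fixed}
Let $X_1,X_2,\dots$ be iid.\ with an absolutely continuous distribution function $F$ satisfying $\int|t|\dd F<\infty$. Then $\sup_u|G_n(u)-G_F(u)|\to0$ almost surely, and
\[
\KL\big(G_F,\mathrm U(0,1)\big)=\min_{\theta\in\Theta}\KL(F,P_\theta),
\]
where both sides may be infinite.
\end{theorem}

\begin{proof}
\emph{Convergence.} Fix $x\in(x_-,x_F)$. By the Glivenko--Cantelli theorem, almost surely $N(x)\to\infty$ and $m_n\to m_F$ uniformly on $[x_-,x]$. So the points $(y,m_n(y))$, $y\le x$, eventually lie in any given neighbourhood of the compact curve $\{(y,m_F(y)):y\le x\}\subset D$. Apply Lemma \ref{lem:ratio}(a) for $y\le x_0$ and Lemma \ref{lem:ratio}(b) for $x_0\le y\le x$. It follows that the integrand in \eqref{eq:U} converges to $\rho_F(y)$. On the first range it is eventually dominated by the integrable function $C(1+|t|^2)\sum_ie^{\theta_i^\top t}$, with $\theta_i$ as in \eqref{eq:vertex}. On the second it is eventually bounded. Hence, almost surely, $F_n^*(x)\to F^*(x)$ for all $x<x_F$.

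If $x<x'<x_F$, then $F^*(x)<F^*(x')$. By monotonicity of $F_n^*$,
\[
\liminf_{n\to\infty}G_n(F^*(x'))\ge F(x),\qquad\limsup_{n\to\infty}G_n(F^*(x))\le F(x').
\]
As $F$ is continuous, $G_n(F^*(x))\to F(x)=G_F(F^*(x))$. Letting $x\to x_F$ shows that $G_n(u)\to1$ for $u\ge F^*(x_F-)$. The convergence is uniform because $G_F$ is continuous.

\emph{The maximised likelihood of a tail.} Put
\[
l(x,\theta)=\theta^\top\int_x^{x_+}t\dd F-\Fb(x)\psi_x(\theta),\qquad A(x)=\max_\theta l(x,\theta)=l(x,\theta_F(x)).
\]
If $\psi_x(\theta)$ is finite for one $x\in I$, it is finite for all. In that case let $r_\theta(x)=\exp(\theta^\top t(x)-\psi_x(\theta))$, so that $\mathrm{d}\psi_x(\theta)=-r_\theta(x)\,\mu(\mathrm{d}x)$. For $x_-<x<x'<x_F$ this gives
\[
l(x',\theta)-l(x,\theta)=\int_x^{x'}\big(\Fb r_\theta-f\log r_\theta\big)\dd\mu .
\]
By the definition of $A$, the increment $A(x')-A(x)$ is at least this expression with $\theta=\theta_F(x)$ and at most this expression with $\theta=\theta_F(x')$.

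On a compact subinterval of $(x_-,x_F)$, we have $\log r_{\theta_F(z)}(y)-\log\rho_F(y)\to0$ uniformly as $|y-z|\to0$. Indeed, $t$ is bounded there, $\theta_F(z)$ and $\psi_z(\theta_F(z))$ are continuous by Lemma \ref{lem:fit}, and $e^{\psi_y(\theta)}-e^{\psi_z(\theta)}=\int_y^ze^{\theta^\top t}\dd\mu$. Sum the two bounds over a partition and let its mesh tend to zero. Then let the lower endpoint tend to $x_-$, using the continuity of $A$ and the bound $|\log\rho_F|\le C(1+|t|)$ on $(x_-,x]$. We obtain
\begin{equation}\label{eq:A}
A(x)-A(x_-)=\int_{x_-}^x\big(\Fb\rho_F-f\log\rho_F\big)\dd\mu,\quad x<x_F.
\end{equation}

\emph{The identity.} Let $f^*=\rho_Fe^{-\Lambda_F}$ be the $\mu$-density of $F^*$. The Lebesgue density of $G_F$ at $F^*(x)$ is $f(x)/f^*(x)$, so
\[
\KL\big(G_F,\mathrm U(0,1)\big)=\int_{x_-}^{x_F}f\log\frac f{f^*}\dd\mu .
\]
Consider
\[
K(x)=\int_{x_-}^xf\log\frac f{f^*}\dd\mu+\Fb(x)\log\frac{\Fb(x)}{1-F^*(x)} .
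\]
By Jensen's inequality, the last term lies between $\Fb(x)\log\Fb(x)$ and $\int_x^{x_F}f\log(f/f^*)\dd\mu$. Hence $K(x)\to\KL(G_F,\mathrm U(0,1))$ as $x\to x_F$, whether or not this limit is finite. Integration by parts gives
\[
\int_{x_-}^x\Lambda_F\dd F+\Fb(x)\Lambda_F(x)=\int_{x_-}^x\Fb\rho_F\dd\mu,
\]
so \eqref{eq:A} yields
\[
K(x)=\int_{x_-}^xf\log f\dd\mu+\Fb(x)\log\Fb(x)+A(x)-A(x_-).
\]
Taking $\theta=0$ for the lower bound and using Jensen's inequality for the upper bound, we have
\[
0\le A(x)\le\int_x^{x_F}f\log f\dd\mu-\Fb(x)\log\Fb(x).
\]
If $\KL(F,\mu)<\infty$, then $A(x)\to0$ as $x\to x_F$. If $\KL(F,\mu)=\infty$, then $A\ge0$ implies $K(x)\to\infty$. In both cases $K(x)\to\KL(F,\mu)-A(x_-)$. Finally, $\KL(F,P_\theta)=\KL(F,\mu)-l(x_-,\theta)$, and $l(x_-,\cdot)$ attains its maximum $A(x_-)$ at $\theta_F(x_-)\in\Theta$.
\end{proof}

The theorem extends the mean residual life characterisation of the exponential law, and it gives consistency.

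\begin{corollary}
Under the assumptions of Theorem \ref{thm:fixed}, we have $F\in\mathcal P$ if and only if $F=F^*$ on $(x_-,x_F)$. The tests based on $W_{n,a}$, $a>0$, and on $\sup_u|G_n(u)-u|$ are consistent against each such $F\notin\mathcal P$.
\end{corollary}

\begin{proof}
Since $G_F(F^*(x))=F(x)$, the equation $F=F^*$ means that $G_F$ is uniform. By Theorem \ref{thm:fixed}, this is equivalent to $F\in\mathcal P$. For $F\notin\mathcal P$, both $W_{n,a}/n$ and the supremum have positive limits, while their critical values tend to zero.
\end{proof}

\begin{example}\label{ex:boundary}
Consider the normal family. On a tail $(x,\infty)$, the shifted exponential laws lie on the boundary of the truncated family. The fit is such a law whenever the residual life at $x$ has coefficient of variation at least one, see \citet{C94}. At these points the hazard rate of $F^*$ is again the reciprocal of the mean residual life. Part (b) of Lemma \ref{lem:ratio} is what covers this case.

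For instance, let $F$ be standard exponential. Then $F^*$ has hazard rate one on $(0,\infty)$, so $G_F$ is uniform on $(F^*(0),1)$. The divergence of $F$ from the normal family is $\frac12\log(2\pi/e)$. By Theorem \ref{thm:fixed}, the points of Example \ref{ex:normal} are thus asymptotically uniformly distributed on $(1-\sqrt{e/(2\pi)},1)$.
\end{example}

\section{Exact Bahadur efficiencies}\label{sec:bahadur}
Let $F$ be as in Theorem \ref{thm:fixed}, and suppose that $K_F=\min_\theta\KL(F,P_\theta)$ is positive and finite. The exact Bahadur slope of a test is the almost sure limit of $-2n^{-1}\log\pi_n$ under $F$, where $\pi_n$ is the $p$-value. By \citet{R70}, the upper limit of this sequence is at most $2K_F$ for every test. The exact efficiency is the slope divided by $2K_F$.

\begin{corollary}\label{cor:bahadur}
Let $\Phi$ be a functional of distribution functions on $[0,1]$ which is continuous in the supremum norm. Suppose that the empirical distribution function $\widetilde G_n$ of $n$ iid.\ uniform variables satisfies
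\[
-\frac1n\log\PP\big(\Phi(\widetilde G_n)\ge v\big)\to\mathcal I(v)
\]
for all $v$ near $\Phi(G_F)$, with a continuous function $\mathcal I$. Then the test of $H_0$ based on $\Phi(G_n)$ has exact slope $2\mathcal I(\Phi(G_F))$ at $F$. Its exact efficiency at $F$ equals the exact efficiency at $G_F$ of the test of uniformity based on $\Phi$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:null}, the null law of $\Phi(G_n)$ is that of $\Phi(\widetilde G_{n-d})$. By Theorem \ref{thm:fixed}, $\Phi(G_n)\to\Phi(G_F)$ almost surely. The slope follows from the monotonicity of tail probabilities and the continuity of $\mathcal I$. The same argument applies to an iid.\ sample from $G_F$, and the two upper bounds agree by \eqref{eq:main}.
\end{proof}

The function $\mathcal I$ is known for the Kolmogorov--Smirnov statistic and, for small $v$, for many weighted Cram\'er--von Mises statistics, see \citet{B71} and \citet{N95}, Chapter 2. No large deviation problem with estimated parameters remains to be solved.

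The identity \eqref{eq:main} also gives a single optimal test for all the families considered here. We use likelihood ratios on refining partitions, in the spirit of \citet{T77} and \citet{B89}. For a law $G$ on $(0,1)$, let $K_k(G)$ be the Kullback--Leibler divergence of its probabilities on the $2^k$ dyadic cells from the uniform ones. Put
\[
M_n=\max_{k\ge1}\big\{(n-d)K_k(G_n)-2^k\log n-k\big\}.
\]

\begin{corollary}
The null law of $M_n$ depends only on $n$ and $d$. The test based on $M_n$ has exact Bahadur efficiency one at every absolutely continuous $F$ with $\int|t|\dd F<\infty$ and $0<K_F<\infty$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:null}. There are at most $n^{2^k}$ vectors of cell counts, and under $H_0$ each has probability at most $\exp(-(n-d)K_k)$, where $K_k$ is its divergence. So $\PP(M_n\ge v)\le\sum_{k\ge1}e^{-v-k}\le e^{-v}$, and $\pi_n\le e^{-M_n}$. Under $F$, Theorem \ref{thm:fixed} gives almost surely
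\[
\liminf_{n\to\infty}\frac{M_n}n\ge\sup_kK_k(G_F)=\KL\big(G_F,\mathrm U(0,1)\big)=K_F .
\]
Together with the upper bound, this shows that the slope is $2K_F$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}
The mean residual life test compares a distribution with the one obtained by fitting the model to each of its tails. Under (A1)--(A3), this comparison reduces a composite goodness-of-fit problem to the problem of testing uniformity. The reduction is exact under the hypothesis, unitary on efficient scores, and preserves the Kullback--Leibler divergence from the model at absolutely continuous alternatives with an integrable sufficient statistic.

Several questions remain. Theorem \ref{thm:fixed} does not cover, for example, alternatives to normality with infinite variance. We have not studied power in small samples, nor its dependence on the ordering of the sample space. In most families the densities $g_j$ have to be evaluated numerically, and Lemma \ref{lem:ratio} suggests replacing $\rho_j$ by $\rho$ for large $j$, at the price of exactness. Finally, it would be interesting to find a counterpart of \eqref{eq:main} for location-scale families such as the logistic or Gumbel family, where invariance would have to replace sufficiency.

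\begin{thebibliography}{99}
\bibitem[Bahadur(1971)]{B71} Bahadur, R.~R. (1971). \emph{Some Limit Theorems in Statistics}. SIAM, Philadelphia.
\bibitem[Baringhaus \& Henze(2000)]{BH00} Baringhaus, L. \& Henze, N. (2000). Tests of fit for exponentiality based on a characterization via the mean residual life function. \emph{Statist. Papers} 41, 225--236.
\bibitem[Baringhaus \& Henze(2008)]{BH08} Baringhaus, L. \& Henze, N. (2008). A new weighted integral goodness-of-fit statistic for exponentiality. \emph{Statist. Probab. Lett.} 78, 1006--1016.
\bibitem[Barndorff-Nielsen(1978)]{BN78} Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley, Chichester.
\bibitem[Barron(1989)]{B89} Barron, A.~R. (1989). Uniformly powerful goodness of fit tests. \emph{Ann. Statist.} 17, 107--124.
\bibitem[Chung \& Erd\H{o}s(1951)]{CE51} Chung, K.~L. \& Erd\H{o}s, P. (1951). Probability limit theorems assuming only the first moment I. \emph{Mem. Amer. Math. Soc.} 6.
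\bibitem[del Castillo(1994)]{C94} del Castillo, J. (1994). The singly truncated normal distribution: a non-steep exponential family. \emph{Ann. Inst. Statist. Math.} 46, 57--66.
\bibitem[Durbin(1961)]{D61} Durbin, J. (1961). Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.
\bibitem[Ebner(2022)]{E22} Ebner, B. (2022). The test of exponentiality based on the mean residual life function revisited. arXiv:2209.05153.
\bibitem[Ebner et al.(2024)]{EJM24} Ebner, B., Jim\'enez-Gamero, M.~D. \& Milo\v{s}evi\'c, B. (2024). Eigenvalues approximation of integral covariance operators with applications to weighted $L^2$ statistics. arXiv:2408.08064.
\bibitem[Efron \& Johnstone(1990)]{EJ90} Efron, B. \& Johnstone, I.~M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\bibitem[Grubbs(1950)]{G50} Grubbs, F.~E. (1950). Sample criteria for testing outlying observations. \emph{Ann. Math. Statist.} 21, 27--58.
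\bibitem[Khmaladze(1981)]{K81} Khmaladze, E.~V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory Probab. Appl.} 26, 240--257.
\bibitem[Khmaladze(1993)]{K93} Khmaladze, E.~V. (1993). Goodness of fit problem and scanning innovation martingales. \emph{Ann. Statist.} 21, 798--829.
\bibitem[Khmaladze(2016)]{K16} Khmaladze, E.~V. (2016). Unitary transformations, empirical processes and distribution free testing. \emph{Bernoulli} 22, 563--588.
\bibitem[Nikitin(1995)]{N95} Nikitin, Ya. (1995). \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press.
\bibitem[O'Reilly \& Quesenberry(1973)]{OQ73} O'Reilly, F.~J. \& Quesenberry, C.~P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. \emph{Ann. Statist.} 1, 74--83.
\bibitem[O'Reilly \& Stephens(1982)]{OS82} O'Reilly, F.~J. \& Stephens, M.~A. (1982). Characterizations and goodness of fit tests. \emph{J. Roy. Statist. Soc. B} 44, 353--360.
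\bibitem[Raghavachari(1970)]{R70} Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.} 41, 1695--1699.
\bibitem[Rosenblatt(1952)]{R52} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.
\bibitem[Seshadri et al.(1969)]{SCS69} Seshadri, V., Cs\"org\H{o}, M. \& Stephens, M.~A. (1969). Tests for the exponential distribution using Kolmogorov-type statistics. \emph{J. Roy. Statist. Soc. B} 31, 499--509.
\bibitem[Stein(1993)]{St93} Stein, E.~M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem[Stone(1967)]{S67} Stone, C. (1967). On local and ratio limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~II, Part 2, 217--224.
\bibitem[Tusn\'ady(1977)]{T77} Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.} 5, 385--393.
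\bibitem[van der Vaart(1998)]{V98} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Verification of the assumptions for the standard families}\label{app}
For the exponential family, (A1)--(A3) are immediate. For the normal, gamma, beta and inverse Gaussian families, $t(x)$ is
\[
(x,x^2),\qquad(x,\log x),\qquad(\log x,\log(1-x)),\qquad(x,1/x),
\]
respectively. The first three have open natural parameter spaces, and the inverse Gaussian family is steep, see \citet{BN78}. In each case $\det(t'(x_1),t'(x_2))\ne0$ for $x_1\ne x_2$, which gives (A2).

For (A3), fix $\theta$. Let $I_R$ consist of the points of $I$ with modulus at most $R$ and distance at least $1/R$ from the finite endpoints. Then $P_\theta(I\setminus I_R)=O(R^{-c})$, and on $I_R$ the Lebesgue density of $P_\theta$ and its derivative are $O(R^C)$. The entries of $t'$ and $t''$ are rational functions, and $\det(t',t'')$ has no zero in $I$. Hence
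\[
\max\big(|\xi^\top t'|,|\xi^\top t''|\big)\ge c|\xi|R^{-C}\quad\text{on }I_R.
\]
Split $I_R$ into a bounded number of intervals, on each of which $\xi^\top t'$ is monotone and the same term attains the maximum. Van der Corput's lemma, see \citet{St93}, Chapter VIII, states that if the $k$th derivative of a phase $\varphi$ is at least $\lambda$ in modulus on an interval, with $\varphi'$ monotone if $k=1$, then $|\int e^{i\varphi}w|\le C_k\lambda^{-1/k}(\sup|w|+\int|w'|)$ there. For $|\xi|\ge1$ we obtain
\[
\Big|\int e^{i\xi^\top t}\dd P_\theta\Big|\le CR^{-c}+CR^C|\xi|^{-1/2}.
\]
Taking for $R$ a small power of $|\xi|$ shows that the characteristic function of $t(X)$ decays polynomially. Some power of it is therefore integrable, and (A3) follows.

For the $p$-variate normal family we have $d=p(p+3)/2\ge p+1$, and the natural parameter space is open. For a sample of size $\ell$, the sufficient statistic is the image of an independent pair, a normal vector and a Wishart matrix with $\ell-1$ degrees of freedom, under a bijection with constant Jacobian. It has a density for $\ell\ge p+1$ and a bounded density for $\ell\ge p+2$.

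\end{document}
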